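# On the Rank of Universal Equivariant Set Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A permutation equivariant map on sets of $n$ vectors in $\mathbb R^k$ can be built as a sum of products, each of a per-element feature and an invariant coefficient. Segol and Lipman (2020) showed that $\binom{n+k}{k}$ products express every equivariant polynomial, and derived their universality theorem from this expansion. We call the number of products the rank, and ask how far it can be lowered.

We prove that: (i) exact representation requires rank $\binom{n+k-1}{k}$, which suffices; (ii) rank $kn$ is universal, and this is optimal up to $O(k\log n)$ when $k$ is a power of two; and (iii) for every fixed $k\ge3$, approximation with bounded smooth features and bounded coefficients has optimal rank $(k+1-o(1))n$. There is therefore a range of ranks, of length about $n$, in which the model is universal but its norms must diverge even on a fixed polynomial target.

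The last bound is stronger than any characteristic class argument can give. Its proof uses real signed point sets with almost as many vanishing moments as parameters.

## 1 Introduction

A simple way to assign a value to every element of a set $X=(x_1,\dots,x_n)$, $x_i\in\mathbb R^k$, is to pair features of that element with a summary of the whole set:
$$F(X)_i=\sum_{j=1}^m\phi_j(x_i)\,q_j(X).\tag{1}$$
We take the features $\phi_j:\mathbb R^k\to\mathbb R$ to be smooth. The coefficients $q_j$ are continuous, permutation invariant, $\mathbb R^l$-valued functions on $K=[0,1]^{n\times k}$. We call (1) a *model of rank $m$*, and define its *size* as
$$\max_j\|\phi_j\|_{C^n([0,1]^k)}\cdot\max_j\|q_j\|_\infty .$$

Segol and Lipman (2020, Theorem 2) proved that every equivariant polynomial map has the form (1). Their features are the $\binom{n+k}{k}$ monomials of degree at most $n$, and their coefficients are polynomials in equally many power sums.

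The second count, the number of pooled invariants, has since been studied closely. Dym and Gortler (2025) and Amir et al. (2023) reduce it to $2nk+1$, while Wagstaff et al. (2022) and Syed et al. (2026) prove lower bounds. These results allow arbitrary continuous decoders and do not determine the first count, the rank.

We consider three requirements. Each is imposed for every $l$, and the features may depend on the target and on the accuracy.

- $r_{\rm ex}(n,k)$ is the least rank that represents every equivariant polynomial map exactly on $K$.
- $r_{\rm univ}(n,k)$ is the least rank that approximates every continuous equivariant map uniformly on $K$.
- $r_{\rm st}(n,k)$ is the least rank that approximates every equivariant polynomial map *stably*, that is, by a sequence of models of bounded size.

Let $\nu(n)$ be the number of ones in the binary expansion of $n$, and let $\hat k$ be the largest power of two not exceeding $k$.

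**Theorem 1.**

*(i) $r_{\rm ex}(n,k)=\binom{n+k-1}{k}$.*

*(ii) $\hat kn-(\hat k-1)\nu(n)\le r_{\rm univ}(n,k)\le kn$.*

*(iii) For fixed $k\ge3$ and $n\to\infty$,*
$$(k+1-o(1))\,n\le r_{\rm st}(n,k)\le(k+1)n .$$
*In lower dimensions, $r_{\rm st}(n,1)=n$ and $2n-\nu(n)\le r_{\rm st}(n,2)\le2n-1$.*

Stability is thus asymptotically free on the line and in the plane, and has a linear cost in every higher dimension. The gap already appears for clouds of 512 points in $\mathbb R^3$, as used in the experiments of Segol and Lipman. There our proofs give
$$r_{\rm univ}\le1536<1540\le r_{\rm st}\le2048,\qquad r_{\rm ex}=22{,}500{,}864 .$$
For generic frozen features, the larger lower bound holds without any restriction on size.

**Corollary 1.** *Fix $k\ge3$ and $\eta>0$. For large $n$ and $m\le(k+1-\eta)n$, there is an open dense set of smooth maps $\phi=(\phi_1,\dots,\phi_m)$ for which the model (1), with $\phi$ held fixed, is not universal.*

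The closest earlier work concerns *$n$-regular maps* (Borsuk, 1957). These are continuous maps $\mathbb R^k\to\mathbb R^m$ that send any $n$ distinct points to linearly independent vectors. Cohen and Handel (1978) and Chisholm (1979) bound $m$ from below using Stiefel–Whitney classes; see Blagojević et al. (2021) for the present state of this method. The lower bound in (ii) is an application of their computation.

Buczyński et al. (2019) construct $n$-regular maps with $m=(k+1)(n-1)$. They obtain $m=k(n-1)+1$ when $k\le2$ or $n\le9$, and conjecture this value for the complex version of the problem; see also Jelisiejew and Keneshlou (2021). Our upper bounds in (iii) follow their projection method.

Our main contributions are the upper bound in (ii) and the lower bound in (iii). The first lowers the slope from $k+1$ to $k$ when approximation is all that is required. The second shows that the slope $k+1$ is optimal for interpolation with bounded coefficients. An obstruction to $n$-regularity that is detected on a compact family of configurations also bounds $r_{\rm univ}$, so by (ii) it cannot prove (iii). Part (i) is elementary and is included for comparison.

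The tool behind (iii) is the following. A *regular zero* of a smooth map is a zero at which the differential is onto.

**Theorem 2.** *Fix $k\ge3$. As $D\to\infty$, there is $p=(1+o(1))\frac1{k+1}\binom{D+k}{k}$ such that the map*
$$(c_i,z_i)_{i\le p}\in(\mathbb R\times\mathbb R^k)^p\ \longmapsto\ \Big(\sum_{i}c_iz_i^\alpha\Big)_{|\alpha|\le D}$$
*has a regular zero.*

The theorem of Alexander and Hirschowitz (1995) gives a surjective differential at a generic point, but we need one at a real zero. The doubling argument of Blekherman and Teitler (2015) supplies such a zero with twice as many points, which would give only the slope $(k+1)/2$.

## 2 Preliminaries

**Notation.** $\Pi_D$ is the space of real polynomials of degree at most $D$ on $\mathbb R^k$, and $\Delta_D=\{\alpha\in\mathbb N^k:|\alpha|\le D\}$. We write (1) as $F(X)=\Phi(X)Q(X)$, where $\Phi(X)_{ij}=\phi_j(x_i)$. All lower bounds in Theorem 1 use the targets
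$$W_D(X)_i=(x_i^\alpha)_{\alpha\in\Delta_D}.$$

**Equivariant polynomials.** We use two results of Segol and Lipman (2020, Theorem 2 and Lemma 4). Every equivariant polynomial map satisfies $P(X)_i=\sum_{|\alpha|\le n}x_i^\alpha q_\alpha(X)$ with invariant polynomials $q_\alpha$. Such maps are uniformly dense among the continuous equivariant maps on $K$.

Expand the identity $\prod_{j}(\langle u,x_i\rangle-\langle u,x_j\rangle)=0$ in powers of $\langle u,x_i\rangle$ and compare coefficients of $u^\alpha$. For $|\alpha|=n$, and then inductively for $|\alpha|\ge n$, this gives
$$x_i^\alpha=\sum_{|\beta|<n}q_{\alpha\beta}(X)\,x_i^\beta,\tag{2}$$
where $q_{\alpha\beta}$ is invariant and homogeneous of degree $|\alpha|-|\beta|$. Consequently
$$P(X)_i=g_X(x_i),\qquad g_X\in\Pi_{n-1}^{\,l},\tag{3}$$
and the coefficients of $g_X$ are invariant polynomials in $X$. In particular they are bounded on $K$.

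**Choosing coefficients.** For approximation it is enough to treat one set at a time.

**Lemma 1.** *Let $\phi$ be continuous, $P$ continuous and equivariant, and $0<B\le\infty$. Suppose that each $X\in K$ admits a matrix $A$ with $\|A\|_\infty\le B$ and $\|\Phi(X)A-P(X)\|_\infty<\epsilon$. Then $A$ can be chosen as a continuous invariant function of $X$.*

*Proof.* The functions $w_A(X)=\max\{0,\epsilon-\|\Phi(X)A-P(X)\|_\infty\}$ are continuous and invariant. By compactness, finitely many of them with $\|A\|_\infty\le B$ have a positive sum on $K$. By convexity, $Q=\sum w_AA/\sum w_A$ has both properties. ∎

**Moment maps.** For a finite set $S\subset\mathbb Z^k$, weights $c\in\mathbb R^p$ and points $Z=(z_1,\dots,z_p)$ with nonzero real coordinates, put
$$M_S(c,Z)=\Big(\sum_ic_iz_i^\alpha\Big)_{\alpha\in S}.$$
Let $\kappa(S)$ be the least $p$ for which $M_S$ has a regular zero, with $\kappa(\emptyset)=0$. Counting parameters gives $\kappa(S)\ge|S|/(k+1)$.

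For $S=\Delta_D$, the differential is onto exactly when no nonzero $f\in\Pi_D$ has $f(z_i)=0$ and $c_i\nabla f(z_i)=0$ for all $i$.

Regular zeros *persist*: if $\Psi_t\to\Psi$ in $C^1$ near a regular zero of $\Psi$, then for small $t$ the map $\Psi_t$ has a regular zero close to it. This follows from the inverse function theorem.

## 3 Signed point sets with vanishing moments

In this section we prove Theorem 2. Call the dimension $k$ *efficient* if for every $\eta>0$ some box $R\subset\mathbb Z^k$ satisfies $\kappa(R)\le(1+\eta)|R|/(k+1)$. We show explicitly that dimension three is efficient, and then add one dimension at a time.

The first lemma adapts the cutting method of Dumnicki (2007) and the tropical method of Draisma (2008) to real zeros.

**Lemma 2.**

*(a) $\kappa$ is monotone under inclusion and invariant under $\alpha\mapsto A\alpha+\beta$, for $A\in GL_k(\mathbb Z)$ and $\beta\in\mathbb Z^k$.*

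*(b) If a hyperplane strictly separates $S_1$ from $S_2$, then $\kappa(S_1\cup S_2)\le\kappa(S_1)+\kappa(S_2)$. Moreover, $\kappa(S)\le|S|$ for every $S$.*

*(c) $\kappa(\{0,\dots,L\}^k)\le k!\,\kappa(\Delta_L)$. The same holds after taking the product of both sets with a finite subset of $\mathbb Z$.*

*Proof.* (a) Deleting equations preserves regular zeros. Also $c\,z^{A\alpha+\beta}=(c\,z^\beta)y^\alpha$ with $y_r=z^{Ae_r}$, and $(c,z)\mapsto(c\,z^\beta,y)$ is a diffeomorphism.

(b) Let $h(\alpha)=w_0+\langle w,\alpha\rangle$ be negative on $S_1$ and positive on $S_2$. Take two configurations with moments $M'_\alpha$ and $M''_\alpha$. In the first, multiply the weights by $t^{w_0}$ and the $r$-th coordinates by $t^{w_r}$. The union then has moments $t^{h(\alpha)}M'_\alpha+M''_\alpha$.

Divide the moments indexed by $S_1$ by $t^{h(\alpha)}$. As $t\downarrow0$, the resulting map converges locally in $C^1$ to $(M'_{S_1},M''_{S_2})$, and persistence applies. A single point of weight zero shows that $\kappa(\{\alpha\})=1$, so repeated cuts give $\kappa(S)\le|S|$.

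(c) The hyperplanes $\alpha_r-\alpha_s=\frac12$, $r<s$, cut the lattice cube into at most $k!$ nonempty pieces. Each lies in a set $\{0\le\alpha_{\pi(1)}\le\dots\le\alpha_{\pi(k)}\le L\}$, which is a unimodular image of $\Delta_L$. Apply (a) and (b). ∎

The next configuration is indexed by the triangles in a regular odd polygon that contain its center. This is the classical Gale diagram description of the facets of a cyclic polytope.

**Lemma 3.** *For $k=3$ and $h\ge2$, we have $\kappa(\Delta_{2h-3})\le h(h+1)(2h+1)/6$. Hence dimension three is efficient.*

*Proof.* Let $v=2h+1$, and choose distinct positive numbers $t_i$, $i\in\mathbb Z_v$. Let $\theta(i,j)\in[-h,h]$ be the integer representing $j-i$, and put
$$\chi(i,j,r)=\theta(i,j)+\theta(j,r)+\theta(r,i).$$
This function is alternating. Call a three-element set *central* if $\chi\neq0$ on it. For $1\le d\le h$ and $0<e<v$, the definition gives
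$$\chi(i,i+d,i+e)=\begin{cases}v,&h<e\le h+d,\\0,&\text{otherwise.}\end{cases}\tag{4}$$
A pair at cyclic distance $d$ therefore lies in exactly $d$ central triples. The number of central triples is $\frac v3\sum_{d\le h}d=h(h+1)(2h+1)/6$.

Let $E(a,b,s)=(a+b+s,\ ab+bs+sa,\ abs)$. Our points are $E(t_i,t_j,t_r)$, one for each central triple. For $f\in\Pi_{v-4}$, the polynomial $\tilde f=f\circ E$ is symmetric and has degree at most $v-4$ in each variable.

*The moments vanish.* The divided difference weights $w_i=\prod_{j\ne i}(t_i-t_j)^{-1}$ annihilate univariate polynomials of degree at most $v-2$. Each of the three terms of $\chi$ omits one index. Summing over that index first gives
$$\sum_{i,j,r}\chi(i,j,r)\,w_iw_jw_r\,(t_i-t_j)(t_j-t_r)(t_r-t_i)\,\tilde f(t_i,t_j,t_r)=0 .$$
The factor multiplying $\tilde f$ is symmetric in the indices and is nonzero exactly on central triples. We take it as the weight.

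*The zero is regular.* Suppose that $f\in\Pi_{v-4}$ and its gradient vanish at all our points. We show by descending induction on $d=h,\dots,1$ that $u(s)=\tilde f(t_i,t_{i+d},s)$ is identically zero for every $i$. Consider $s=t_{i+e}$.

- If $h<e\le h+d$, this is a root of multiplicity at least two, by (4).
- If $d<e\le h$, it is a root, because $\{i,i+e\}$ has distance $e>d$.
- If $h+d<e\le2h$, it is a root, because $\{i+d,i+e\}$ has distance $v-e+d>d$.

This gives $2d+2(h-d)=v-1$ roots with multiplicity, so $u=0$. Next, $\tilde f(t_i,\cdot,s)$ has $v-1$ roots and vanishes. Finally, $\tilde f(\cdot,b,s)$ has $v$ roots and vanishes. Thus $f=0$.

It follows that $\kappa(\Delta_L)\le(1+o(1))L^3/24$, and Lemma 2(c) gives efficiency. ∎

To add a dimension, we need to complete a configuration in which some points are already fixed and only their weights may vary.

**Lemma 4.** *Let $k$ be efficient, and write $\Delta=\Delta_L$, $N=|\Delta|$ and $M=M_\Delta$. Let $Y$ be any finite list of points, and let $r$ be the rank of $d\mapsto M(d,Y)$. Then*
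$$(d,c,Z)\longmapsto M(d,Y)+M(c,Z)$$
*has a regular zero in which all entries of $c$ and $d$ are nonzero, and $Z$ has at most $\frac{N-r}{k+1}+o(N)$ points. The error term, as $L\to\infty$, is uniform in $Y$.*

*Proof.* Choose $w\in\mathbb R^k$ near $(1,\dots,1)$ so that $\langle w,\alpha\rangle$ totally orders $\Delta$, with lower degrees first. Let $G$ consist of those $\alpha\in\Delta$ for which $z^\alpha$, restricted to $Y$, is not a linear combination of earlier monomials. Then $|G|=r$. For $\alpha\in\Delta\setminus G$ we have
$$z^\alpha=\sum_{\beta\in G,\ \langle w,\beta\rangle<\langle w,\alpha\rangle}a_{\alpha\beta}z^\beta\quad\text{on }Y.$$
Multiplying by $z^\gamma$ shows that $\alpha+\gamma\notin G$ whenever $\gamma\in\mathbb N^k$ and $\alpha+\gamma\in\Delta$. So $G$ is a lower set for the coordinatewise order.

*Tiling.* Tile $\mathbb N^k$ by translates of a fixed box $R$ with $\kappa(R)\le(1+\eta)|R|/(k+1)$. Suppose a tile meets $\Delta\setminus G$ without lying in it. Then, for one of the lower sets $G$ and $\Delta$, its least corner is inside and its greatest corner is outside.

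For each lower set this happens at most once along each diagonal sequence of tiles. There are thus $O(L^{k-1})$ such tiles, uniformly in $G$, and each costs at most $|R|$. Since $\eta$ is arbitrary, Lemma 2 gives
$$\kappa(\Delta\setminus G)\le\frac{N-r}{k+1}+o(N).$$

*Removing $Y$.* Define $\pi:\mathbb R^\Delta\to\mathbb R^{\Delta\setminus G}$ by $(\pi y)_\alpha=y_\alpha-\sum_\beta a_{\alpha\beta}y_\beta$. It is onto, and its kernel is the image of $M(\cdot,Y)$. Let $Z^t$ be $Z$ with the $s$-th coordinates multiplied by $t^{-w_s}$. As $t\downarrow0$,
$$t^{\langle w,\alpha\rangle}\big(\pi M(c,Z^t)\big)_\alpha=M_\alpha(c,Z)-\sum_\beta a_{\alpha\beta}t^{\langle w,\alpha-\beta\rangle}M_\beta(c,Z)\longrightarrow M_\alpha(c,Z)$$
locally in $C^1$. By persistence, $\pi M$ has a regular zero with $\kappa(\Delta\setminus G)$ points. A suitable $d$ turns it into a regular zero of the map in the statement.

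*Making the weights nonzero.* Let $J$ be the Jacobian at this zero. A weight coordinate vanishes on $\ker J$ exactly when its unit row vector equals $f^TJ$ for some $f\in\mathbb R^\Delta\cong\Pi_L$. Such an $f$ is unique and nonzero. Append, with weight zero, a point $z_0$ at which none of these finitely many polynomials vanishes.

No weight coordinate vanishes on the kernel of the enlarged Jacobian. For an old weight this would require $f(z_0)=0$. For the new weight it would require $f^TJ=0$ and $f(z_0)=1$, which is impossible since $J$ is onto.

The zero manifold therefore contains a curve along which every weight has nonzero derivative. A small step along this curve makes all weights nonzero and preserves regularity. ∎

The induction step is in the spirit of the Horace method of Alexander and Hirschowitz. Each point spends $k+1$ parameters on one layer of moments, and its last parameter on the next layer.

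**Lemma 5.** *If $k$ is efficient, then so is $k+1$.*

*Proof.* Keep the notation of Lemma 4, and let $Z_{-1}$ be empty. For $b=0,\dots,L-1$ in turn, apply that lemma with $Y=Z_{b-1}$. We obtain lists $Z_b$ of $p_b$ points, and nonzero weights, satisfying
$$M(d_{b-1},Z_{b-1})+M(c_b,Z_b)=0,\qquad0\le b<L.\tag{5}$$
Set all entries of $d_{L-1}$ equal to one. In the blocks of variables $(d_{b-1},c_b,Z_b)$, the Jacobian of (5) is block triangular with surjective diagonal blocks. We thus have a regular zero of the whole system.

Let $r_b$ be the rank of $M(\cdot,Z_b)$, with $r_{-1}=p_{-1}=0$. Lemma 4 and the surjectivity of the $b$-th block give, respectively,
$$(k+1)p_b\le N-r_{b-1}+o(N),\qquad N\le r_{b-1}+r_b+kp_b .$$
Adding them yields $p_b\le r_b+o(N)$. Hence $(k+1)p_b+p_{b-1}\le N+o(N)$, uniformly in $b$. Summing over $b$, and using $p_{L-1}=O(N)$, we get
$$\sum_bp_b\le(1+o(1))\frac{LN}{k+2}.$$

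Now lift to $\mathbb R^{k+1}$. If $z\in Z_b$ has entries $c$ and $d$ in $c_b$ and $d_b$, replace it by the point $(z,\ t^{-b}d/c)$ with weight $t^{b(b+1)/2}c\,(c/d)^b$. The moment with exponent $(\alpha,j)$, multiplied by $t^{j(j-1)/2}$, equals
$$\sum_bt^{(j-b)(j-b-1)/2}\sum_{z\in Z_b}c\,(d/c)^{j-b}z^\alpha .$$
The exponent of $t$ is zero for $b\in\{j-1,j\}$ and positive otherwise. As $t\downarrow0$, these functions converge to the left side of (5), in $C^1$ near our zero. Persistence and the chain rule give
$$\kappa\big(\Delta\times\{0,\dots,L-1\}\big)\le\sum_bp_b .$$
Since $k!\,N\sim L^k$, Lemma 2(c) finishes the proof. ∎

*Proof (Theorem 2).* By Lemmas 3 and 5, every $k\ge3$ is efficient. Apply Lemma 4 with $Y$ empty. ∎

## 4 Rank of set equivariant networks

We now prove the three parts of Theorem 1, and then the corollary.

*Proof (Theorem 1(i)).* The upper bound is (3). For the lower bound, suppose that a rank $m$ model equals $W_{n-1}$. Each monomial $f\in\Pi_{n-1}$ then satisfies $f(x_i)=\sum_j\phi_j(x_i)q_j(X)$ with continuous scalar $q_j$.

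Take $x_i=(i-1)\epsilon u$ with $u\in(0,1)^k$. Form the $a$-th forward difference in $i$, divide by $\epsilon^a$, and let $\epsilon\to0$. This gives
$$\partial_u^af(0)=\sum_jq_j(0)\,\partial_u^a\phi_j(0),\qquad0\le a<n.$$
Since $u$ ranges over an open set, $f$ lies in the span of the Taylor polynomials of degree $n-1$ of the $\phi_j$. Hence $m\ge\dim\Pi_{n-1}$. ∎

For the upper bound in (ii) we color small cells, as in the superposition theorem of Ostrand (1965). The saving comes from subdividing only $k-1$ coordinates, so that $k$ colors suffice. Within one color, the cell label and the remaining coordinate fit on a single line, where interpolation takes only $n$ features.

*Proof (Theorem 1(ii)).* By density, it is enough to approximate a polynomial map $P$. Write $x=(y,t)\in[0,1]^{k-1}\times[0,1]$.

Take the barycentric subdivision of a fine triangulation of $[0,1]^{k-1}$. Color each vertex by the dimension of the face whose barycenter it is. There are $k$ colors, and the vertices of a simplex have distinct colors. Number the vertices $y^{(1)},y^{(2)},\dots$, and let $\rho_v$ be their piecewise linear hat functions. Define the $kn$ features
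$$\phi_{c,a}(y,t)=\sum_{v\text{ of color }c}\rho_v(y)\,(t+2v)^a,\qquad0\le c<k,\quad0\le a<n .$$

Fix $X$, with $x_i=(y_i,t_i)$, and fix a color $c$. For each $i$, at most one vertex $v$ of that color has $\rho_v(y_i)>0$. The number $t_i+2v$ determines both $v$ and $t_i$. There is therefore an $\mathbb R^l$-valued polynomial $p_c$ of degree less than $n$ with
$$p_c(t_i+2v)=g_X(y^{(v)},t_i)$$
at these at most $n$ nodes, where $g_X$ is as in (3). Using the coefficients of the $p_c$ in (1) produces the output $\sum_v\rho_v(y_i)\,g_X(y^{(v)},t_i)$.

The $g_X$ are uniformly Lipschitz on the cube. For a fine enough triangulation, this output is therefore within $\epsilon$ of $P(X)_i$ for all $X$ and $i$. Lemma 1 makes the coefficients continuous and invariant. With them fixed, we replace the features by close smooth approximations. ReLU networks would serve equally well in this last step.

For the lower bound, let $\mathcal C$ be the space of $n$-element subsets of $\mathbb R^{\hat k}$. Let $\xi$ be the rank $n$ bundle on $\mathcal C$ whose fiber consists of the real weights on the subset. We use the following theorem (Chisholm, 1979; see also Blagojević et al., 2021):

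> If $\hat k$ is a power of two, the dual Stiefel–Whitney class $\bar w_{(\hat k-1)(n-\nu(n))}(\xi)$ is nonzero.

Identify $\mathbb R^{\hat k}$ with an open $\hat k$-dimensional face of $[0,1]^k$. The class pairs nontrivially with some mod 2 cycle, so it is nonzero on a compact set $\mathcal C_0\subset\mathcal C$.

On $\mathcal C_0$ the matrix $W_{n-1}(X)$ has rank $n$. By compactness, so does every sufficiently close approximation $\Phi(X)Q(X)$, and hence so does $\Phi(X)$. The map $c\mapsto\sum_ic_i\phi(x_i)$ then embeds $\xi|_{\mathcal C_0}$ in the trivial bundle of rank $m$. Its complement has rank $m-n$ and total class $\bar w(\xi)$. Therefore $m-n\ge(\hat k-1)(n-\nu(n))$. ∎

The lower bound in (iii) has a quantitative form.

**Lemma 6.** *Suppose $\kappa(\Delta_D)\le n$ and $D<n$. There is $\gamma>0$, depending only on $n,k,D$, such that every model $F$ of rank $m<|\Delta_D|$ and size $B$ satisfies*
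$$\|F-W_D\|_\infty\ge\gamma\,(1+B)^{-D}.$$

*Proof.* Take a regular zero of $M_{\Delta_D}$ with at most $n$ points. Translations preserve $\Pi_D$, so we may assume that the points have positive coordinates. By regularity, a small compact neighborhood $\mathcal U$ of this zero is mapped onto a set containing a cube $\{\|\cdot\|_\infty\le\rho\}$ with $\rho>0$.

Since $m<|\Delta_D|$, there is $\tau\in\mathbb R^{\Delta_D}$ with $\|\tau\|_\infty=\rho$ that is orthogonal to the vector of Taylor coefficients at $0$ of every $\phi_j$. Fix $\epsilon_0\le1$ so that scaling by $\epsilon_0$ puts all points of configurations in $\mathcal U$ into $[0,1]^k$. For $0<\epsilon\le\epsilon_0$, choose $(c,Z)\in\mathcal U$ with moments $\epsilon^{D-|\alpha|}\tau_\alpha$, and set
$$\mu=\epsilon^{-D}\sum_ic_i\,\delta_{\epsilon z_i}.$$

Then $\mu(x^\alpha)=\tau_\alpha$ for $|\alpha|\le D$, and $\mu$ has total variation $O(\epsilon^{-D})$. It annihilates the degree $D$ Taylor polynomial of each $\phi_j$. Taylor's remainder bound therefore gives $|\mu(\phi_j)|=O(\epsilon\|\phi_j\|_{C^{D+1}})$.

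Let $X$ have rows $\epsilon z_i$, padded with rows of weight zero. Sum the rows of $W_D(X)=F(X)+(W_D-F)(X)$ against the weights of $\mu$. We obtain
$$\rho\le C\big(\epsilon B+\epsilon^{-D}\|F-W_D\|_\infty\big),$$
where $C$ depends only on $n,k,D$. Choose $\epsilon=\min\{\epsilon_0,\ \rho/(2C(1+B))\}$. ∎

*Proof (Theorem 1(iii)).* Let $k\ge3$, and take the largest $D$ with $\kappa(\Delta_D)\le n$. Then $D\to\infty$ and $D=O(n^{1/k})$, so $D<n$ for large $n$. By Theorem 2,
$$n<\kappa(\Delta_{D+1})\le(1+o(1))\frac{|\Delta_D|}{k+1}.$$
Lemma 6 now gives $r_{\rm st}\ge|\Delta_D|\ge(k+1-o(1))n$.

For $k=3$, Lemma 3 gives the explicit bound $r_{\rm st}\ge\binom{2h}{3}$ whenever $n\ge h(h+1)(2h+1)/6$. Hence $r_{\rm st}(n,3)\ge4n-O(n^{2/3})$. The choice $h=11$ gives the value 1540 quoted in the introduction.

For the upper bounds, write $\Pi=\Pi_{n-1}$. It is enough to find a subspace $V\subset\Pi$ of at most the claimed dimension such that
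$$\|\mu|_\Pi\|\le C\,\|\mu|_V\|\tag{6}$$
for all signed measures $\mu$ with at most $n$ atoms in $[0,1]^k$.

Indeed, fix $X$ and $g\in\Pi$. For measures supported on $X$, the functional $\mu|_V\mapsto\mu(g)$ is then well defined and has norm at most $C\|g\|$. By Hahn–Banach, some element of $V$ of norm at most $C\|g\|$ agrees with $g$ on $X$. Equation (3) and Lemma 1 then give approximations of bounded size, with a basis of $V$ as features.

The closure $\Sigma\subset\Pi^*$ of the set of functionals $\mu|_\Pi$ is a semialgebraic cone of dimension at most $(k+1)n$. A generic subspace of codimension $\dim\Sigma$ meets it only at zero. Take this subspace as $V^\perp$. Compactness of the unit sphere in $\Sigma$ gives (6).

For $k=2$ we follow Buczyński et al. (2019) and avoid a smaller cone. The ideals of colength $j$ in $\mathbb C[x_1,x_2]$ supported at the origin form a variety of dimension $j-1$ (Briançon, 1977), and each contains all monomials of degree $j$. The real functionals annihilating such an ideal, for some $j\le n$, thus form a semialgebraic cone $\Sigma_0\subset\Pi^*$ of dimension at most $2n-1$. Choose $V$ with $\dim V\le2n-1$ and $V^\perp\cap\Sigma_0=\{0\}$.

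Suppose (6) fails on every square $[0,\epsilon]^2$. Then there are measures $\mu_s$, with supports shrinking to $0$, such that $\mu_s|_\Pi\to T$ for a nonzero $T\in V^\perp$. By (2), their moments of degree at least $n$ tend to zero. Extend $T$ by zero on those monomials.

The bilinear form $T(fg)$ is a limit of forms of rank at most $n$, so it has rank at most $n$. Its radical is an ideal of colength at most $n$, supported at the origin and annihilated by $T$. Thus $T\in\Sigma_0$, a contradiction. So (6) holds on some square, and rescaling $V$ gives it on $[0,1]^2$.

The remaining bounds for $k\le2$ follow from (i), (ii) and $r_{\rm univ}\le r_{\rm st}\le r_{\rm ex}$. ∎

*Proof (Corollary 1).* Take $D$ as above, so that $m\le|\Delta_D|$ for large $n$. Linear independence of the degree $D$ Taylor polynomials of the $\phi_j$ at $0$ is then an open dense condition. Assume it holds. After a change of basis, the lowest homogeneous Taylor terms $f_j$, of degrees $d_j\le D$, are linearly independent.

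Take a regular zero of $M_{\Delta_D}$ with $\kappa(\Delta_D)$ points in the positive orthant. Its measure $\sum c_i\delta_{z_i}$ is nonzero. Otherwise every point of nonzero weight would be repeated, and the Jacobian would have rank at most $\frac{k+1}2\kappa(\Delta_D)$, which is less than $|\Delta_D|$ for large $D$.

This configuration is also a regular zero of $(\sum_ic_if_j(z_i))_j$. That map is the local $C^1$ limit of $(\epsilon^{-d_j}\sum_ic_i\phi_j(\epsilon z_i))_j$ as $\epsilon\downarrow0$. By persistence, some nonzero measure $\mu$ with at most $n$ atoms in $[0,1]^k$ annihilates all features. If $f$ is a polynomial with $\mu(f)\ne0$, the target $(f(x_i))_i$ cannot be approximated. ∎

**Scalar outputs.** The lower bounds in Theorem 1 also hold for $l=1$, with $n-1$ in place of $n$. Choose distinct points $u_*$ and $u_\alpha$, $\alpha\in\Delta_D$, in $[0,1]^k$. Choose polynomials $h_\alpha$ with $h_\alpha(u_\beta)=\delta_{\alpha\beta}$ and $h_\alpha(u_*)=0$, and put
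$$P(X)_i=\sum_{\alpha\in\Delta_D}x_i^\alpha\sum_jh_\alpha(x_j).$$
For a set $X'$ of $n-1$ points, $P(X',u_\alpha)_i-P(X',u_*)_i=x_i^\alpha$. A model for $P$ therefore gives a model for $W_D$ on $n-1$ points, with the same features and at most twice the size and error.

## 5 Conclusions

The expansion of Segol and Lipman can lose its top-degree monomials, and no further terms, if it is to remain exact with smooth features and continuous coefficients. For universality, its rank can be cut to $kn$. For stable approximation, the optimal rank per element tends to $1,2,4,5,6,\dots$ in dimensions $1,2,3,4,5,\dots$

We have not determined the leading constant of $r_{\rm univ}$ when $k$ is not a power of two; for $k=3$ it lies between 2 and 3. The error term in (iii) is not claimed to be uniform in $k$. Finally, our $kn$ features depend on the accuracy, so they do not settle whether exactly $n$-regular continuous maps of that dimension exist.
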